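# Non-Uniformity and Flatness of Local Minimax Points in Polynomial Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a local minimax point, the min-player minimizes the worst payoff over an $\epsilon$-ball of responses, but only on a neighborhood whose radius $\delta(\epsilon)$ may shrink with $\epsilon$. Zhang, Poupart and Yu showed that this radius stays away from zero exactly at local saddle points, and that it is at least linear in $\epsilon$ in quadratic games. We determine how far the second statement extends. For games of degree $d$ with $n$ minimizing and $m$ maximizing variables, the worst exponent in $\delta(\epsilon)\approx\epsilon^\kappa$ is $\Theta(d^{nm+n-1})$ when $n,m$ are fixed. For $m=n$, it equals $1$ for quadratic games, lies between $2^{n-2}$ and $2^{O(n\log n)}$ for cubic games, and is $2^{\Theta(n^2)}$ for quartic games. The product $nm$ disappears if the game is concave in the maximizing variable. We also show that the worst order of growth of the envelope function at an isolated minimizer is $\Theta(d^{nm+n})$.

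## 1 Introduction

In a sequential zero-sum game, a leader chooses $x\in\mathbb R^n$ to minimize $f(x,y)$, and a follower then chooses $y\in\mathbb R^m$ to maximize it. Jin et al. (2020) defined local minimax points for such games. At these points, every deviation of the leader of size $\delta$ can be answered by a move of size $h(\delta)$, where $h$ is only required to tend to zero.

Zhang et al. (2022) studied the inverse relation, between the response radius $\epsilon$ and the radius $\delta(\epsilon)$ within which the leader is optimal. They call a point *uniformly* local minimax if the second radius can be chosen independently of the first. For continuous games, these are exactly the local saddle points (their Proposition 3.7). Quadratic games can be non-uniform (their Remark 4.7), but only mildly: the proof of their Theorem 4.1 gives $\delta(\epsilon)\ge c\epsilon$. This leads to the question:

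> *How non-uniform can a local minimax point be once the game is no longer quadratic?*

We measure non-uniformity by the exponent $\kappa$ in $\delta(\epsilon)\approx\epsilon^\kappa$, and address the following questions for polynomial games of degree $d$.

- **How large can $\kappa$ be?** In fixed dimensions, the worst case is $\Theta(d^{nm+n-1})$ (Theorem 3.1). Thus the dimensions multiply, although $f$ has only $n+m$ variables.
- **At which degree does this begin?** It begins at degree four (Corollary 4.3). In a quartic game on $\mathbb R^n\times\mathbb R^n$, answering a deviation of size $\delta$ can require a move of order $\delta^{2^{-\Omega(n^2)}}$.
- **Which assumptions prevent it?** Concavity in $y$ suffices, and so does strictness of the follower's maximum (Theorem 4.4).
- **How flat can the envelope function be?** Its worst order of growth at an isolated minimizer is $\Theta(d^{nm+n})$ (Theorem 3.1).

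| Games | Worst exponent $\kappa$ | Reference |
|---|---|---|
| degree $d$, with $n,m$ fixed | $\Theta(d^{nm+n-1})$ | Theorem 3.1 |
| $d\ge4$ and $m\ge\max\{n,18\}$ | $d^{\Theta(nm)}$ | Theorem 3.2 |
| quadratic | $1$ | Zhang et al. (2022) |
| cubic, $m=n$ | between $2^{n-2}$ and $2^{O(n\log n)}$ | Corollary 4.3 |
| quartic, $m=n$ | $2^{\Theta(n^2)}$ | Corollary 4.3 |
| concave in $y$ | at most $d^{n+m-1}$ | Theorem 4.4 |
| strict maximum in $y$ | at most $(d-1)^m+1$ | Theorem 4.4 |

Ma et al. (2023) call a local minimax point *calm* if $h$ can be taken linear, and show that not every point is calm. The algorithm of Hu and Simchi-Levi (2026) targets calm points. Chen et al. (2026) handle non-calm points by searching for a valid radius $\delta$ at each scale $\epsilon$, and their motivating example has $\kappa=3$. Our results determine how small those radii can be. We know of no earlier determination of the worst exponent beyond degree two.

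For a single polynomial in $n$ variables, the order of growth at an isolated zero is at most $(d-1)^n+1$ (Gwoździewicz, 1999). Bounds of the form $d^{O(n)}$ also hold for maxima of finitely many polynomials (Kollár, 1999) and for functions with quantifier-free descriptions (Basu and Mohammad-Nezhad, 2024). For maxima over a continuum, Li et al. (2018) obtain error bounds with exponent $d^{O(nm)}$, in a more general setting than ours. Quantifier elimination (Basu et al., 1996) gives a bound of the same form for $\kappa$. We show that the product $nm$ cannot be removed, and find the exact power of $d$.

Our constructions use three known ideas. Chains $y_{j+1}=y_j^a$ are the classical source of large exponents (see Kollár, 1999). Reusing a block of variables under a quantifier alternation underlies the lower bound of Davenport and Heintz (1988). Encoding a computation by squared residuals is standard (Blum et al., 1989). What we add is a way to realize this reuse with the sign of one polynomial, at a local minimax point, with no loss in the power of $d$. Proofs are in the appendices.

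**Notation:** We write $\|\cdot\|$ for the $\ell_\infty$ norm and $\|\cdot\|_2$ for the Euclidean norm. Throughout, $n,m\ge1$ and $d\ge2$, and "degree $d$" means total degree at most $d$. The letters $c,C$ denote positive constants that may depend on the game and may change from line to line.

## 2 Local minimax points and their exponents

Let $f$ be a real polynomial on $\mathbb R^n\times\mathbb R^m$. We move the point of interest to the origin and assume $f(0,0)=0$. The local envelope function is
$$\bar f_\epsilon(x)=\max_{\|y\|\le\epsilon}f(x,y).$$
The first part of the next definition is equivalent to that of Jin et al. (2020); see Zhang et al. (2022, Propositions 3.6 and 3.9).

**Definition 2.1 (local minimax point).** The origin is a *local minimax point* if, for every small $\epsilon>0$, we have $\bar f_\epsilon(0)=0$ and $\bar f_\epsilon\ge0$ on a neighborhood of $0$. It is *leader-isolated* if these neighborhoods can be chosen so that $\bar f_\epsilon(x)>0$ for $x\ne0$.

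**Definition 2.2 (non-uniformity and flatness).** At a local minimax point, put
$$\delta_f(\epsilon)=\inf\{\|x\|:\bar f_\epsilon(x)<0\},$$
which lies in $(0,\infty]$ for small $\epsilon$.

- The *non-uniformity exponent* $\kappa(f)$ is the infimum of all $\kappa\ge0$ such that $\delta_f(\epsilon)\ge c\epsilon^\kappa$ for some $c>0$ and all small $\epsilon$.
- At a leader-isolated point, the *flatness exponent* $\gamma(f)$ is the infimum of all $\gamma>0$ with the following property: for each small $\epsilon$ there is $c>0$ such that $\bar f_\epsilon(x)\ge c\|x\|^\gamma$ near $0$.

We write $K(n,m,d)$ and $\Gamma(n,m,d)$ for the suprema of these exponents over games of degree $d$.

Neither exponent depends on the choice of norms. Uniformly local minimax points have $\kappa(f)=0$, and calm points have $\kappa(f)\le1$. A radius function $h(\delta)=C\delta^{1/\kappa}$ is available when $\kappa>\kappa(f)$, and is not available when $0<\kappa<\kappa(f)$.

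**Example 2.3 (two non-uniform points).** Both of the following games appear in Zhang et al. (2022). For $f=-x^2/2+xy$ we have $\delta_f(\epsilon)=2\epsilon$, so $\kappa(f)=1$. For $f=-x^2+xy^3$ we have $\delta_f(\epsilon)=\epsilon^3$, so $\kappa(f)=3$. In both cases $\gamma(f)=1$.

## 3 Sharp bounds for polynomial games

### 3.1 Main results

**Theorem 3.1 (exact order in the degree).** *For all $n,m,d$,*
$$K(n,m,d)\le(2m+1)^n(d+1)^{nm+n-1},\qquad \Gamma(n,m,d)\le(d+1)^{nm+n}.$$
*If $d\ge24n$, then with $a=\lfloor d/2\rfloor$ and $b=\lfloor d/(12n)\rfloor-1$,*
$$K(n,m,d)\ge a^{n(m-1)}b^{2n-1},\qquad \Gamma(n,m,d)\ge a^{n(m-1)}b^{2n}.$$
*Hence, for fixed $n,m$ and $d\to\infty$, we have $K=\Theta(d^{nm+n-1})$ and $\Gamma=\Theta(d^{nm+n})$.*

A large degree is not needed for the dimensions to multiply.

**Theorem 3.2 (every degree from four on).** *If $d\ge4$ and $m\ge5n+4$, then*
$$\min\{K(n,m,d),\ \Gamma(n,m,d)\}\ge\lfloor d/2\rfloor^{\,n(m-5n-4)}.$$
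*For $d\ge4$ and $m\ge\max\{n,18\}$, both $\log K$ and $\log\Gamma$ are $\Theta(nm\log d)$, with absolute constants.*

The lower bounds in both theorems come from explicit games with integer coefficients and leader-isolated points. We first build games of high degree with a scalar follower. We then trade degree for follower variables.

### 3.2 Games with a scalar follower

Fix integers $b,M\ge1$ and let $\eta=1/(4n)$. For $u=(u_0,\dots,u_n)\in[0,\infty)^{n+1}$ and $s,z\in\mathbb R$, define
$$A_i=z^2u_i^b,\qquad B_i=u_{i+1}u_i^b+s^2z^2\qquad(0\le i<n),$$
$$\Phi(u;s,z)=\prod_{i=0}^{n-1}(B_i+2A_i)-2\prod_{i=0}^{n-1}B_i .$$

With $z=s^M$, the follower can make $\Phi$ positive whenever some $u_{i+1}$ is smaller than $u_i^{bM}$. The single variable $s$ tests all $n$ indices, each at its own scale.

**Lemma 3.3 (one variable performs $n$ tests).** *Let $z=s^M$. Call the index $i$ blocked at $s$ if $u_i^b\le\eta s^2$ or $s^{2M}\le\eta u_{i+1}$.*

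1. *If $0<s^2\le u_i^b$ and $u_{i+1}<s^{2M}$ for some $i$, then $\Phi>0$.*
2. *If all indices are blocked at $s$, then $\Phi\le-\frac13\prod_iB_i$.*
3. *If $u_{i+1}\ge\chi(u_i):=\eta^{-1}(u_i^b/\eta)^M$, then $i$ is blocked at every $s$.*

We now let the leader choose $u$. With $\rho=\|x\|_2^2$, put
$$\varphi(x,s,z)=\rho^{n(b+1)}\,\Phi\Big(\big(1,\tfrac{x_1^2}{\rho},\dots,\tfrac{x_{n-1}^2}{\rho},\rho\big);s,z\Big),$$
$$\psi(x,s,z)=\Phi\big((x_1^2,\dots,x_n^2,0);s,z\big).$$

The function $\varphi$ extends to a polynomial that vanishes at $x=0$. Indeed, let $p_0=\rho$, $p_i=x_i^2$ for $0<i<n$, and $p_n=\rho^2$. Then, for the vector $u$ used in $\varphi$,
$$\rho^{b+1}A_i=z^2\rho\,p_i^b,\qquad \rho^{b+1}B_i=p_{i+1}p_i^b+s^2z^2\rho^{b+1}.\tag{3.1}$$

**Proposition 3.4 (exponents of the scalar games).** *The origin is a leader-isolated local minimax point of both $\varphi_M(x,s)=\varphi(x,s,s^M)$ and $\psi_M(x,s)=\psi(x,s,s^M)$. Moreover,*
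$$\kappa(\varphi_M)=b^{n-1}M^n,\qquad\gamma(\psi_M)\ge2(bM)^n.$$

### 3.3 Reducing the degree

The follower can compute $s^M$ with auxiliary variables and pay a quadratic penalty for errors. Since the payoffs that matter are extremely small, the follower might profit from a small error. Cubing the payoff prevents this.

**Lemma 3.5 (degree reduction).** *Let $g(x,s,w_1,\dots,w_k)$ and $q_j(x,s,w_1,\dots,w_{j-1})$, for $1\le j\le k$, be polynomials that vanish at the origin. Let $w^\circ(x,s)$ solve the recursion $w_j=q_j$, and put $g^\circ(x,s)=g(x,s,w^\circ(x,s))$. Define*
$$f(x,y)=g^3-\sum_{j=1}^k(w_j-q_j)^2,\qquad y=(s,w).$$
*If the origin is a leader-isolated local minimax point of $g^\circ$, then it is one of $f$. Moreover, $\kappa(f)\ge\kappa(g^\circ)$ and $\gamma(f)\ge\gamma(g^\circ)$.*

For example, the lower bound on $K$ in Theorem 3.1 comes from
$$f(x,y)=\varphi(x,y_1,y_m^b)^3-\sum_{j=1}^{m-1}(y_{j+1}-y_j^a)^2.\tag{3.2}$$

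**Remark 3.6 (flatness at local saddle points).** Replacing $\varphi$ by $\psi$ in (3.2) gives the lower bound on $\Gamma$. That game satisfies $f(x,0)=0$, so the origin is a local saddle point. The worst order of flatness therefore occurs even at uniformly local minimax points.

## 4 Low degree and concavity: A case study

The linear bound for quadratic games already fails for cubic games that are affine in $y$.

**Proposition 4.1 (games that are affine in $y$).** *For $n,d\ge3$, there is a game of degree $d$ on $\mathbb R^n\times\mathbb R^n$, affine in $y$, with a local minimax point at the origin and $\kappa(f)\ge(d-1)^{n-2}$.*

However, cubic games cannot reproduce Theorem 3.2. Up to a constant factor in the radius, negativity of a cubic on a ball can be certified at a single point. The leader therefore need not account for $n$ different responses.

**Theorem 4.2 (cubic games).** *We have $K(n,m,3)\le(38m^3)^{n+m}$.*

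Combining these results with Theorem 3.2 and the quadratic case in Zhang et al. (2022) gives the following.

**Corollary 4.3 (degree four is the threshold).** *For $n\ge3$,*
$$K(n,n,2)=1,\qquad 2^{n-2}\le K(n,n,3)\le2^{O(n\log n)},\qquad K(n,n,4)=2^{\Theta(n^2)}.$$

In any degree, either of two assumptions on the follower removes the product $nm$.

**Theorem 4.4 (concave or strict maximization).** *Let the origin be a local minimax point of a game $f$ of degree $d$.*

1. *If $f$ is concave in $y$ on a neighborhood of the origin, then $\kappa(f)\le d(d-1)^{n+m-2}$.*
2. *If $y=0$ is a strict local maximizer of $f(0,\cdot)$, then $\kappa(f)\le(d-1)^m+1$.*

For $m=n\ge18$ and $d\ge4$, the worst exponent is thus $d^{\Theta(n)}$ for games that are concave in $y$, and $d^{\Theta(n^2)}$ in general.

## 5 Conclusion

We determined the worst non-uniformity and flatness of local minimax points in polynomial games, up to factors independent of the degree. There are two consequences. **(a)** The linear relation between the two radii in quadratic games does not extend to cubic games, even with a dimension-free Hölder exponent. **(b)** From degree four on, non-concavity changes the logarithm of the worst exponent from linear to quadratic in the dimension.

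We have not closed the gap between $2^{n-2}$ and $2^{O(n\log n)}$ for cubic games. We also have not determined the exponents in fixed degree when $m$ is much smaller than $n$.

## Appendix A. Critical values: A short detour

The *degree* of a complex algebraic set is the sum of the degrees of its irreducible components. We use three facts from Heintz (1983).

- The common zero set of polynomials of degrees at most $D_1,\dots,D_j$, with all $D_i\ge1$, has degree at most $D_1\cdots D_j$.
- The Zariski closure of a linear image of $V$ has degree at most $\deg V$.
- A proper algebraic subset $V$ lies in the zero set of a nonzero polynomial of degree at most $\deg V$.

We also use that a complex polynomial has finitely many critical values. For a function of no variables, its only value counts as critical. In this appendix $D\ge2$.

**Lemma A.1 (vanishing critical values).** *Let $g(p,w)$ be a real polynomial of degree $D$, with parameters $p\in\mathbb R^l$ and variables $w\in\mathbb R^k$, where $k\ge0$. There is a nonzero real polynomial $\Delta_g(p)$ of degree at most $D(D-1)^k$ with the following property. If $p_j\to p$ and $g(p_j,\cdot)$ has critical values $t_j\ne0$ with $t_j\to0$, then $\Delta_g(p)=0$.*

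*Proof.* The complex set $\{(p,w,t):\partial_wg=0,\ t=g\}$ has degree at most $D(D-1)^k$. Its projection to $(p,t)$ is constructible and has finitely many points over each $p$. The closure of the projection thus has dimension at most $l$. So it lies in the zero set of a nonzero polynomial $R(p,t)$ of degree at most $D(D-1)^k$.

We only need real zeros, so we may replace $R$ by a nonzero real or imaginary part. Write $R=t^iR'$ with $R'(\cdot,0)\not\equiv0$, and set $\Delta_g=R'(\cdot,0)$. Then $R'(p_j,t_j)=0$, and the claim follows by continuity. ∎

**Lemma A.2 (plane curves).** *Let $P(r,e)$ be a nonzero real polynomial of degree $N$. There is $c>0$ such that every zero of $P$ in $(0,c)^2$ satisfies $r\ge ce^N$ and $e\ge cr^N$.*

*Proof.* After dividing by a monomial, we may assume that neither $r$ nor $e$ divides $P$. For small $r,e>0$, we then have $|P(0,e)|\ge ce^N$ and $|P(r,e)-P(0,e)|\le Cr$. This gives the first inequality. The second is symmetric. ∎

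We index the faces of the cube $[-r,r]^n$ by $\tau\in\{-1,0,1\}^n$. A subscript $\tau$ on a polynomial means that we substitute $x_i=\tau_ir$ wherever $\tau_i\ne0$. In the same way, a subscript $\sigma\in\{-1,0,1\}^m$ restricts $y$ to a face of $[-\epsilon,\epsilon]^m$.

**Lemma A.3 (open sets bounded by a hypersurface).** *Let $G(x,w,e)$ be a nonzero real polynomial of degree $D$, with $x\in\mathbb R^n$ and $w\in\mathbb R^k$, where $k\ge0$. For $e>0$, let $U_e\subseteq\mathbb R^{n+k}$ be an open set on which $w$ is bounded. Suppose that $G(\cdot,\cdot,e)$ vanishes on $\partial U_e$. Put*
$$S_e=\{\|x\|:(x,w)\in U_e\},\qquad N=D^{n+k}.$$
*There is $c>0$ such that, for $0<e<c$, every boundary point $r\in(0,c)$ of $S_e$ satisfies $r\ge ce^N$ and $e\ge cr^N$.*

*Proof.* For all small $e>0$, the polynomial $G(\cdot,\cdot,e)$ is nonzero. Fix such an $e$ and a boundary point $r>0$ of $S_e$. Since $S_e\cap(0,\infty)$ is open, $r\notin S_e$.

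The points with $G\ne0$ are dense in $U_e$. Hence there are positive $r_j\to r$ such that
$$v_j=\max\{|G(x,w,e)|:(x,w)\in\overline{U_e},\ \|x\|=r_j\}>0 .$$
Choose maximizers $(x_j,w_j)$. They lie in $U_e$, because $G$ vanishes on $\partial U_e$. Each of their limit points has $\|x\|=r$ and so lies in $\partial U_e$. Therefore $v_j\to0$.

Along a subsequence, $x_j$ lies in the relative interior of the face of $[-r_j,r_j]^n$ with a fixed index $\tau\ne0$. Since $U_e$ is open, one of $\pm v_j$ is a critical value of $G_\tau$ at the parameters $(r_j,e)$. There are at most $n-1+k$ free variables. By Lemma A.1, $(r,e)$ is a zero of $\Delta_{G_\tau}$, which has degree at most $N$. Apply Lemma A.2 to these finitely many polynomials. ∎

## Appendix B. Proofs in Section 3

### Proof of Lemma 3.3

In part 1, $s\neq0$, so every $B_j$ is positive. Also $B_i<z^2u_i^b+u_i^bz^2=2A_i$. Thus $B_i+2A_i>2B_i$, and $\Phi>0$.

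In part 2, either alternative in the definition of a blocked index gives $A_i\le\eta B_i$. The claim follows from $(1+2\eta)^n\le\exp(1/2)<5/3$.

In part 3, if $u_i^b>\eta s^2$, then $s^{2M}<(u_i^b/\eta)^M\le\eta u_{i+1}$. ∎

### Proof of Proposition 3.4

**The game $\varphi_M$.** We have $\varphi_M(0,s)=0$. Given $0<\epsilon<1$, put $\theta_0=\epsilon^{2/b}$ and $\theta_{i+1}=\theta_i^{bM}$. Then $\theta_n=\epsilon^{2b^{n-1}M^n}$.

Suppose $0<\rho<\theta_n$. Since $u_0=1\ge\theta_0$ and $u_n=\rho<\theta_n$, some $i$ satisfies $u_i\ge\theta_i$ and $u_{i+1}<\theta_{i+1}$. Choose $s^2=\theta_i^b\le\epsilon^2$. Lemma 3.3(1) gives $\varphi_M(x,s)>0$. So the origin is a leader-isolated local minimax point, and $\kappa(\varphi_M)\le b^{n-1}M^n$.

For the reverse inequality, set $u_0=1$, $u_1=\epsilon^{2M}/\eta$, and $u_{i+1}=\chi(u_i)$ for $1\le i<n$. Then $u_n=C\epsilon^{2b^{n-1}M^n}$. For small $\epsilon$, the leader realizes this vector by
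$$x_i=\sqrt{u_iu_n}\quad(1\le i<n),\qquad x_n=\sqrt{u_n(1-u_1-\dots-u_{n-1})}.$$

Let $|s|\le\epsilon$. Index $0$ is blocked because $s^{2M}\le\eta u_1$. The other indices are blocked by Lemma 3.3(3). All $B_i$ are positive, so $\varphi_M(x,s)<0$ by Lemma 3.3(2). Hence
$$\delta_{\varphi_M}(\epsilon)\le\sqrt{u_n}=C\epsilon^{b^{n-1}M^n}.$$

**The game $\psi_M$.** We have $\psi_M(0,s)=-s^{2n(M+1)}\le0$. For $x\ne0$, let $i$ be the largest index with $u_i>0$. Then $i<n$ and $u_{i+1}=0$. Lemma 3.3(1) gives $\psi_M(x,s)>0$ for all small $s\ne0$. So the origin is a leader-isolated local minimax point.

Now let $t\downarrow0$, and choose $x$ with $u_0=t^2$ and $u_{i+1}=\chi(u_i)$ for $0\le i\le n-2$. Then $x\to0$, $\|x\|\ge t$, and $u_{n-1}=Ct^{2(bM)^{n-1}}$. The indices $0,\dots,n-2$ are always blocked.

If $\psi_M(x,s)>0$, then index $n-1$ is not blocked, so $s^2<u_{n-1}^b/\eta$. Since $u_n=0$, it follows that
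$$\psi_M(x,s)\le C(B_{n-1}+2A_{n-1})\le Cs^{2M}\le Ct^{2(bM)^n}\le C\|x\|^{2(bM)^n}.$$
This bounds every local envelope along the curve, so $\gamma(\psi_M)\ge2(bM)^n$. ∎

### Proof of Lemma 3.5

Let $r_j=w_j-q_j$. Polynomials are Lipschitz on bounded sets, so induction on $j$ gives $|w_j-w_j^\circ|\le C\|r\|_2$ on the unit cube. Hence $|g-g^\circ|\le C\|r\|_2$ there.

If $f\ge0$, then $g\ge0$ and $\|r\|_2\le g^{3/2}$. Since $g$ vanishes at the origin, on a smaller neighborhood we obtain
$$f\ge0\quad\Longrightarrow\quad g^\circ\ge g-Cg^{3/2}\ge g/2\ge f/2.\tag{B.1}$$
As $g^\circ(0,s)\le0$ for small $s$, this shows that $f(0,y)\le0$ for small $y$.

Next, $f(x,s,w^\circ(x,s))=g^\circ(x,s)^3$. Also $\|(s,w^\circ)\|\le C\|(x,s)\|$ near the origin. So $\bar f_\epsilon(x)>0$ whenever $\|x\|\le\epsilon/C$ and $\overline{g^\circ}_{\epsilon/C}(x)>0$. The origin is therefore a leader-isolated local minimax point of $f$.

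Finally, for small $x$ and $\epsilon$, (B.1) shows that $\bar f_\epsilon(x)\ge0$ implies $\overline{g^\circ}_\epsilon(x)\ge\bar f_\epsilon(x)/2$. Thus $\delta_{g^\circ}(\epsilon)\ge\min\{\delta_f(\epsilon),c\}$, and every growth bound for $\bar f_\epsilon$ passes to $\overline{g^\circ}_\epsilon$. Both inequalities follow. ∎

### Proof of Theorem 3.1

**Lower bounds.** Substitute $z=y_m^b$. By (3.1), each factor in the two products defining $\varphi$ has degree at most $4b+4$. The same holds for $\psi$. So (3.2) and its analogue for $\psi$ have degree at most $\max\{12n(b+1),2a\}\le d$. Apply Lemma 3.5 and Proposition 3.4 with $M=a^{m-1}b$.

**Upper bound on $K$.** For $\sigma\ne0$, regard $f_\sigma$ as a polynomial with parameters $(x,\epsilon)$. Let $k(\sigma)$ be the number of zero entries of $\sigma$, which is the number of free variables. Regard $f$ itself as having parameters $x$. Define
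$$G(x,e)=\Delta_f(x)\prod_{\sigma\ne0}\Delta_{f_\sigma}(x,e^d),\qquad U_e=\{x:\bar f_{e^d}(x)<0\}.$$
The polynomial $G$ is nonzero. Since
$$\sum_{\sigma\ne0}(d-1)^{k(\sigma)}=(d+1)^m-(d-1)^m\le2m(d+1)^{m-1},$$
its degree is at most
$$d(d-1)^m+2md^2(d+1)^{m-1}\le D:=(2m+1)d^2(d+1)^{m-1}.$$

Let $x\in\partial U_e$, and take $x_j\in U_e$ with $x_j\to x$. The values $\bar f_{e^d}(x_j)$ are nonzero and tend to zero. Along a subsequence, they are attained in the relative interior of one face $\sigma$, so they are critical values of $f_\sigma$. Lemma A.1 gives $G(x,e)=0$.

We can now apply Lemma A.3 with $k=0$. For small $e$, the number $\delta_f(e^d)=\inf S_e$ is positive. If it is finite, it is a boundary point of $S_e$. Hence $\delta_f(e^d)\ge ce^{D^n}$, and
$$\kappa(f)\le D^n/d\le(2m+1)^n(d+1)^{nm+n-1}.$$

**Upper bound on $\Gamma$.** Fix a small $\epsilon$. Regard each $f_\sigma-e$, including the case $\sigma=0$, as having parameters $(x,e)$. Put
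$$G=\prod_\sigma\Delta_{f_\sigma-e},\qquad U_e=\{x:\bar f_\epsilon(x)<e\}.$$
As above, $G(\cdot,e)$ vanishes on $\partial U_e$. Its degree is at most $D:=d(d+1)^m$.

Take $c$ from Lemma A.3, and choose $0<r_0<c$ with $\bar f_\epsilon>0$ on $0<\|x\|\le r_0$. For small $x\ne0$, let $e=2\bar f_\epsilon(x)$. Then $0<e<c$ and $\|x\|\in S_e$. Also $r_0\notin S_e$, since $\bar f_\epsilon$ has a positive minimum on the sphere of radius $r_0$.

So $S_e$ has a boundary point $r\in[\|x\|,r_0]$, and Lemma A.3 gives
$$2\bar f_\epsilon(x)=e\ge cr^{D^n}\ge c\|x\|^{D^n}.$$
Thus $\gamma(f)\le D^n\le(d+1)^{nm+n}$. ∎

### Proof of Theorem 3.2

Let $a=\lfloor d/2\rfloor\ge2$, $L=m-5n-4$, $b=1$ and $M=a^L$. In Lemma 3.5, use $L$ auxiliary variables to compute $z=s^M$ by repeated $a$-th powers. Then compute the following quantities in order.

| Quantities | Number of variables |
|---|---|
| $\rho,p_1,\dots,p_n$ | $n+1$ |
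| $z^2,\ z^2\rho,\ sz,\ (sz)^2$ | $4$ |
| $\rho^2B_i$ and $\rho^2(B_i+2A_i)$, using (3.1) | $2n$ |
| partial products of the two products in $\varphi$ | $2n-2$ |

Each quantity is a quadratic polynomial, without constant term, in $x$, $s$ and earlier variables. The value $\varphi_M$ is then a linear form $g$ in the auxiliary variables. The follower has $1+L+(5n+3)=m$ variables, and $f$ has degree at most $\max\{3,2a\}\le d$.

For $\psi_M$, compute the $x_i^2$, then $z^2$ and $sz$, then the $2n$ factors and the partial products. This takes $5n$ variables, and we add three more with $q_j=0$. In both cases, Proposition 3.4 and Lemma 3.5 give an exponent of at least $M^n=a^{nL}$.

Now let $m\ge\max\{n,18\}$. Apply the first part with $n'=\lceil n/20\rceil$ leader variables, and add the squares of the remaining leader variables to the payoff. This preserves leader-isolated local minimaxity and does not decrease either exponent. Since $m-5n'-4\ge3m/4-9\ge m/4$, both suprema are at least $a^{nm/80}$. Theorem 3.1 gives the matching upper bounds. ∎

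## Appendix C. Proofs in Section 4

### Proof of Proposition 4.1

Let $k=d-1$ and $N=n-1$, and write the leader's variables as $(x_1,\dots,x_N,t)$. Define
$$f=-t^kx_1+\sum_{i=1}^{N-1}y_i(t^{k-1}x_{i+1}-x_i^k)+y_Nt^{k-1}x_N+y_{N+1}(x_N-t^2).$$
Then $\bar f_\epsilon=-t^kx_1+\epsilon\beta$, where $\beta$ is the sum of the absolute values of the coefficients of $y_1,\dots,y_{N+1}$. In particular, $\bar f_\epsilon(0)=0$.

Suppose that $\bar f_\epsilon<0$ at a point of norm at most $\epsilon<1/2$. Then $t\ne0$. Put $u_i=x_i/t$ and $\theta=|x_1|/\epsilon\le1$. From $\beta<|t|^k\theta$ we obtain
$$|u_N|\le\theta,\qquad |u_i|^k\le|u_{i+1}|+\theta\quad(i<N).$$
Backward induction, using $3^{1/k}\le2$, gives $|u_i|\le2\theta^{1/k^{N-i}}$. The last two coefficients also give
$$|t|^{k+1}\le\beta<|t|^{k+1}|u_1|/\epsilon .$$
Hence $\epsilon<|u_1|$, and so $|x_1|=\epsilon\theta>\epsilon(\epsilon/2)^{k^{N-1}}$. This shows that the origin is a local minimax point.

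Now take $u_i=(2\epsilon)^{k^{i-1}}$, $t=u_N$ and $x_i=tu_i$. Then $\beta=t^{k+1}$ and $\bar f_\epsilon=-\epsilon t^{k+1}<0$. This point has norm $(2\epsilon)^{k^{N-1}}$, so $\kappa(f)\ge k^{N-1}$. ∎

### Proof of Theorem 4.2

For a symmetric matrix $Q$, write $Q[v]=v^\top Qv$. For a symmetric tensor $T$, viewed as a vector in $\mathbb R^{m^3}$, write $T[v]=\sum T_{ijk}v_iv_jv_k$. Let
$$W=Q\otimes Q\otimes I+Q\otimes I\otimes Q+I\otimes Q\otimes Q.$$
When $Q\succ0$, put
$$\theta=\sup_{v\ne0}\frac{|T[v]|}{\|v\|_2\,Q[v]},\qquad \nu=(T^\top W^{-1}T)^{1/2}.$$

**Step 1: comparing $\theta$ and $\nu$.** We claim that, for an absolute constant $C_0$,
$$\theta\le\sqrt3\,\nu,\qquad \nu\le C_0m^{3/2}\theta.\tag{C.1}$$
The first inequality is Cauchy–Schwarz, since $W[v\otimes v\otimes v]=3Q[v]^2\|v\|_2^2$.

For the second, both quantities are orthogonally invariant, so assume $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Then
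$$\nu^2=\sum_{i,j,k}\frac{T_{ijk}^2}{\lambda_i\lambda_j+\lambda_i\lambda_k+\lambda_j\lambda_k}.$$
Fix indices, not necessarily distinct, with $\lambda_i\ge\lambda_j\ge\lambda_k$. Consider the box on which $|v_l|\le\min\{1,\sqrt{\lambda_j/\lambda_l}\}$ for $l\in\{i,j,k\}$ and all other coordinates vanish. On this box, $|T[v]|\le3\sqrt3\,\theta\lambda_j$.

The coefficients of a cubic in at most three variables are bounded by an absolute constant times its supremum norm on the unit cube. Rescaling the box therefore gives $|T_{ijk}|\le C_0\theta\sqrt{\lambda_i\lambda_j}$. Summing proves (C.1).

**Step 2: a certificate at one point.** Let $P(v)=-f(x,ev)$, and expand it at $w\in\mathbb R^m$:
$$P(w+v)=P_0+\ell^\top v+H[v]+T[v].$$
All coefficients are polynomials of degree at most $6$ in $(x,w,e)$. Put $Q=H+P_0I/18$. Let $U_e$ be the open set of pairs $(x,w)$ that satisfy
$$\|w\|_2<2,\quad P_0>0,\quad Q\succ0,\quad W-36\,TT^\top\succ0,\quad P_0/2-\ell^\top w>\|\ell\|_2.\tag{C.2}$$
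Given the third condition, the fourth is equivalent to $\nu<1/6$.

Suppose $(x,w)\in U_e$ and $\|w+v\|_2\le1$. Then $\|v\|_2\le3$, and (C.1) and (C.2) give
$$\ell^\top v>-P_0/2,\qquad H[v]\ge Q[v]-P_0/2,\qquad |T[v]|\le Q[v].$$
So $P>0$ on the Euclidean unit ball.

**Step 3: existence of a certificate.** Fix $R\ge6$ with $2C_0m^{3/2}/R<1/6$. Suppose that $P>0$ on the Euclidean ball of radius $R+1$. Let $w$ minimize $P$ on the Euclidean unit ball. Then $P_0>0$, and first-order optimality gives $-\ell^\top w\ge\|\ell\|_2$. So the first, second and last conditions in (C.2) hold.

Let $\|v\|_2=R$ and $E=P_0+H[v]$. Positivity of $P$ at $w\pm v$ and $w\pm v/2$ gives
$$|\ell^\top v+T[v]|<E,\qquad |\ell^\top v+T[v]/4|<E/2+3P_0/2 .$$
Subtracting yields $|T[v]|<2(E+P_0)$. Since $R\ge6$, we also have $Q[v]\ge E+P_0>0$. Thus $Q\succ0$ and $\theta\le2/R$. By (C.1), $\nu<1/6$, so $(x,w)\in U_e$.

**Step 4: the exponent.** With $S_e$ as in Lemma A.3, Steps 2 and 3 show that, for small $e$,
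$$0<\delta_f(e/\sqrt m)\le\inf S_e\le\delta_f((R+1)e).$$
The polynomial
$$G=(4-\|w\|_2^2)\,P_0\,\det Q\,\det(W-36\,TT^\top)\,\big((P_0/2-\ell^\top w)^2-\|\ell\|_2^2\big)$$
is positive on $U_e$ and vanishes on $\partial U_e$. Its degree is at most $20+6m+12m^3\le38m^3$.

If $G\equiv0$, all $U_e$ are empty and $\kappa(f)=0$. Otherwise, Lemma A.3 with $k=m$ gives $\delta_f((R+1)e)\ge ce^N$ for $N=(38m^3)^{n+m}$. ∎

### Proof of Theorem 4.4

**Part 1.** Fix a small $\epsilon$ and let $\delta=\delta_f(\epsilon)$. There is nothing to prove if $\delta$ exceeds a fixed positive constant. So assume that $\delta$ is small enough for the cubes below to lie inside the region of concavity. For $r>\delta$, the value
$$v(r)=\min_{\|x\|\le r}\bar f_\epsilon(x)$$
is negative, and it tends to zero as $r\downarrow\delta$.

We claim that $v(r)$ is a critical value of some $f_{\tau,\sigma}$ at the parameters $(r,\epsilon)$. For $\lambda>0$, the function $f-\lambda\|y\|_2^2$ has a unique maximizer $y_\lambda(x)$ on $\|y\|\le\epsilon$. By Danskin's theorem (Danskin, 1966), its envelope is differentiable with gradient $\partial_xf(x,y_\lambda(x))$.

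Let $x_\lambda$ minimize this envelope on $\|x\|\le r$. At $(x_\lambda,y_\lambda(x_\lambda))$, we have $\partial_{x_i}f=0$ whenever $|x_i|<r$, and $\partial_{y_j}f=2\lambda y_j$ whenever $|y_j|<\epsilon$. Any limit point as $\lambda\to0$ has payoff $v(r)$ and is critical on the face containing it in its relative interior. This proves the claim.

Choose $r_j\downarrow\delta$ with a common pair $(\tau,\sigma)$. There are three cases.

- If $\tau=0$, then $f_{\tau,\sigma}$ does not depend on $r$. It has finitely many critical values, which contradicts $0\ne v(r_j)\to0$.
- If $\tau\ne0$ and $\sigma=0$, the only parameter is $r$. By Lemma A.1, $\delta$ is a positive root of one of finitely many nonzero polynomials that do not depend on $\epsilon$. So $\delta\ge c$.
- If both are nonzero, there are at most $n+m-2$ free variables. Lemmas A.1 and A.2 give $\delta\ge c\epsilon^N$ with $N=d(d-1)^{n+m-2}$.

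**Part 2.** Gwoździewicz (1999) proved that a real polynomial $P$ of degree $d$ in $m$ variables, with an isolated zero at the origin, satisfies $|P(y)|\ge c\|y\|^N$ near the origin, where $N=(d-1)^m+1$.

Apply this to $f(0,\cdot)$, and fix a small $\epsilon_0$. For every small $x$ there is $y$ with $\|y\|\le\epsilon_0$ and
$$0\le f(x,y)\le-c\|y\|^N+C\|x\|.$$
This response has norm at most $C\|x\|^{1/N}$. Hence $\delta_f(\epsilon)\ge c\epsilon^N$. ∎

## References

S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. *Forum of Mathematics, Sigma*, 12, 2024.

S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43, 1996.

L. Blum, M. Shub, and S. Smale. On a theory of computation and complexity over the real numbers. *Bulletin of the AMS*, 21, 1989.

Y. Chen, K. Cui, J. Kim, and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

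J. M. Danskin. The theory of max-min, with applications. *SIAM Journal on Applied Mathematics*, 14, 1966.

J. H. Davenport and J. Heintz. Real quantifier elimination is doubly exponential. *Journal of Symbolic Computation*, 5, 1988.

J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Commentarii Mathematici Helvetici*, 74, 1999.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 1983.

H. Hu and D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38, 1999.

G. Li, B. S. Mordukhovich, T. T. A. Nghia, and T. S. Pham. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. *Mathematical Programming*, 168, 2018.

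X. Ma, W. Yao, J. J. Ye, and J. Zhang. Calm local optimality for nonconvex-nonconcave minimax problems. arXiv:2306.17443, 2023.

G. Zhang, P. Poupart, and Y. Yu. Optimality and stability in non-convex smooth games. *Journal of Machine Learning Research*, 23, 2022. arXiv:2002.11875.
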